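\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Interaction Can Increase the Capacity of Private Information Retrieval with Dependent Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private information retrieval with dependent messages from $N$ replicated, non-colluding servers is studied when the user may query in several rounds. For messages of equal entropy, the capacity lies between $1-1/N$ and the converse bound that Chen, Wang and Jafar derived in their work on private search. For independent messages, extra rounds are known not to increase capacity. For every $N\geq2$ and $\epsilon>0$, an explicit source with messages of equal entropy is constructed on which two rounds attain the converse exactly. On the same source, with sufficiently many messages, every single-round scheme, linear or not, covers at most a fraction $\epsilon$ of the distance from $1-1/N$ to the converse. This distance stays positive as the number of messages grows, although it shrinks with $\epsilon$. For two servers, the asymptotic cost of forgoing interaction on one family of such sources is determined up to a constant factor. The messages in these examples have several bits per record.
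\end{abstract}

\section{Introduction}
A user who searches a dataset privately chooses among results that are computed from the same records, and are therefore dependent. This led Chen, Wang and Jafar \cite{CWJ} to study private information retrieval with arbitrarily dependent messages (DPIR). There are $\mu$ messages $W_1,\dots,W_\mu$, replicated at $N$ non-colluding servers, and one message is to be retrieved without disclosing its index to any server. The main tool of \cite{CWJ} is a lower bound on the download $D$, which for long messages reads
\begin{equation}\label{eq:chain}
D\geq H(W_1)+\frac{H(W_2\mid W_1)}{N}+\cdots+\frac{H(W_\mu\mid W_1,\dots,W_{\mu-1})}{N^{\mu-1}}.
\end{equation}
When the messages have equal entropy, the rate $1-1/N$ is achievable by ignoring the dependence \cite{SJPC}. The two bounds meet asymptotically for unrestricted private search. For restricted search patterns they need not meet, and \cite{CWJ} leaves open which of them is loose. We ask how far these bounds can be improved for general DPIR. The answer turns out to depend on a feature of the model, namely that all queries are sent before any answer is received.

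Private information retrieval (PIR) was introduced in \cite{CGKS}, and its capacity for independent messages was found in \cite{SJPIR}. The bound \eqref{eq:chain} is attained for scalar linear combinations of independent uniform datasets \cite{SJPC} (see also \cite{MM}). Obead, Lin, Rosnes and Kliewer \cite{OLRK} attain it when the messages are the datasets together with one nonlinear function of them, and ask for a scheme that attains it in general. On the role of rounds, the closest work is by Sun and Jafar \cite{SJMulti}. They prove that interaction does not increase capacity for independent messages. They also show benefits of interaction for one-bit messages, and for storage overhead in comparison with linear, zero-error schemes. Interaction is also useful against Byzantine servers \cite{YLK}. We know of no earlier capacity separation in the DPIR model, where servers are honest, storage is replicated and messages are long.

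Our contributions are the following. We first check that \eqref{eq:chain} holds for any number of rounds (Theorem \ref{th:multi}), by a direct adaptation of \cite{CWJ,SJMulti}. We then define \emph{lookup sources}, in which a message symbol consists of an address and a value, and show that two rounds attain \eqref{eq:chain} on them (Theorem \ref{th:two}). The main result is a converse for these sources that is specific to one round (Theorem \ref{th:one}). For suitable parameters, it shows that one round recovers an arbitrarily small fraction of the download that two rounds save over the rate $1-1/N$ (Theorem \ref{th:sep}). Thus, in the single-round model, the general achievable rate cannot be moved toward \eqref{eq:chain} by any fixed fraction of the gap. Moreover, no converse that also applies to two-round schemes can be tight in general. Finally, for two servers and the simplest lookup source, we find the order of the value length at which interaction stops mattering (Theorem \ref{th:thr}).

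The savings in question are exponentially small in the number of fields of a record, as is the excess of the ordinary PIR capacity over $1-1/N$ in the number of messages. Our examples are not binary, and we do not determine the capacity of the cyclic search example of \cite{CWJ}.

Several ingredients have precedents. Pointers are a standard way to separate rounds in communication complexity \cite{NW}. Our second round uses the code of \cite{TSC}, or the binary scheme of \cite{MM}. Schemes that achieve the PIR capacity exactly are known to need many different queries \cite{TSC,SJLDC}, and our chaining of queries is in the same spirit. Conditionally independent copies go back to \cite{ZY}. The new step is an entropy inequality (Lemma \ref{lem:key}) that turns a chain of queries into a bound on the download.

{\it Notation:} We write $[z]=\{1,\dots,z\}$ and $W_{[z]}=(W_1,\dots,W_z)$. Logarithms are binary, $H_2$ is the binary entropy function, and $e_j$ is the $j$th unit vector. The relation $\sim$ denotes equality in distribution. In $o(L)$ terms, all parameters other than $L$ are fixed.

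\section{Problem Statement}
\subsection{DPIR with $\Gamma$ Rounds}
Each message $W_\theta$, $\theta\in[\mu]$, has $L$ symbols. The tuples $(W_1(l),\dots,W_\mu(l))$, $l\in[L]$, are i.i.d.\ copies of a finite-valued tuple $(w_1,\dots,w_\mu)$. Each of $N\geq2$ servers stores all messages. The user has a desired index $\theta$ and private randomness $F$ that is independent of the messages.

In round $\gamma\in[\Gamma]$, server $n$ receives a query $Q_{n,\gamma}$, determined by $\theta$, $F$ and all answers of earlier rounds. Let $T_{n,\gamma}$ consist of this query and the earlier queries and answers of server $n$. The answer $A_{n,\gamma}$ is a function of $T_{n,\gamma}$ and $W_{[\mu]}$. It is a word of a binary prefix code that may depend on $T_{n,\gamma}$. This is no restriction, since announcing the answer lengths costs $o(L)$ bits. Let $T_n$ be the full transcript of server $n$, and let $\mathbf A$ collect all answers. With superscripts indicating the desired index, we require for all $n,\theta,\theta'$ that
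\begin{align}
&\text{[Correctness]}&&H(W_\theta\mid \mathbf A^{[\theta]},F)=o(L),\label{eq:correct}\\
&\text{[Privacy]}&&(T_n^{[\theta]},W_{[\mu]})\sim(T_n^{[\theta']},W_{[\mu]}).\label{eq:private}
\end{align}
Condition \eqref{eq:correct} follows from vanishing error probability. The schemes that we construct make no errors. For $\Gamma=1$ this is the model of \cite{CWJ}, and the extension to several rounds follows \cite{SJMulti}.

Let $D$ be the expected total length of the answers, and let $D_\Gamma$ be the infimum of $\liminf_{L\to\infty}D/L$ over sequences of $\Gamma$-round schemes. If every $w_\theta$ has entropy $h$, the capacity is $C_\Gamma=h/D_\Gamma$, and by \cite{SJPC} (restated as Theorem 2 of \cite{CWJ}),
\begin{equation}\label{eq:base}
D_\Gamma\leq D_1\leq \frac{Nh}{N-1}.
\end{equation}

\subsection{Lookup Sources}
Let $a,b,d$ be positive integers, let $K=2^a$ and $\mu\geq d$, and fix nonzero vectors $v_1,\dots,v_K\in\mathbb F_2^d$. A record consists of $d$ \emph{fields} $x_1,\dots,x_d\in\mathbb F_2^b$ and $\mu$ \emph{addresses} $p_1,\dots,p_\mu\in[K]$, all independent and uniform. For $v\in\mathbb F_2^d$, write $v\cdot x=\sum_j v(j)x_j$. The message symbols are
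\begin{equation}
w_\theta=\begin{cases}(p_\theta,\;x_\theta),&\theta\leq d,\\ (p_\theta,\;v_{p_\theta}\cdot x),&\theta>d.\end{cases}
\end{equation}
We call the second component the \emph{value}. For $\theta\leq d$ the address serves only to balance the source, so that every symbol has entropy $h=a+b$. The string of $L$ addresses in $W_\theta$ is denoted $P_\theta$. We use two families.
\begin{itemize}
\item \emph{Plain lookup:} $N\geq2$ is arbitrary, $N-1$ divides $b$, $d=K$, and $v_p=e_p$. An address simply names a field.
\item \emph{Coded lookup:} $N=2$, $b=1$ and $d=4a+1$. We identify $[K]$ with $\mathbb F_K$ and set $v_p=(p,p^3,p^5,p^7,1)$, with each power written as $a$ bits in a fixed basis. These are the parity-check columns of an extended BCH code.
\end{itemize}
Each bit of $w_\theta$ indicates whether the record lies in a certain half of its alphabet. A lookup is thus a simultaneous search for $h$ patterns of half size, with the tuple of patterns taken from a restricted list.

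\section{Results}
The results are stated here and proved in Section \ref{sec:proofs}.

\subsection{A Converse for Any Number of Rounds}
\begin{theorem}\label{th:multi}
For every DPIR source, every ordering of its messages and every $\Gamma$,
\begin{equation}\label{eq:multi}
D_\Gamma\geq\sum_{j=1}^{\mu}\frac{H(w_j\mid w_{[j-1]})}{N^{j-1}}.
\end{equation}
\end{theorem}
The asymptotic converses of \cite{CWJ} use only this bound. Hence they remain valid with interaction.

\subsection{Capacity of Lookup with Two Rounds}
\begin{theorem}\label{th:two}
For plain or coded lookup and every $\Gamma\geq2$,
\begin{equation}\label{eq:two}
D_\Gamma=a\sum_{j=0}^{\mu-1}N^{-j}+b\sum_{j=0}^{d-1}N^{-j}.
\end{equation}
This equals the right side of \eqref{eq:multi} for the natural ordering.
\end{theorem}
The user first retrieves the addresses. The values can then be retrieved at the price of PIR with $d$ messages rather than $\mu$.

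\subsection{A Converse for One Round}
\begin{theorem}\label{th:one}
Consider plain or coded lookup. Let $k$ be an integer with $2\leq k\leq b+2$, and suppose that $t=\lfloor(\mu-d)/k\rfloor\geq1$. Then
\begin{equation}\label{eq:one}
D_1\geq h\sum_{j=0}^{d-1}N^{-j}+\frac{1}{(N-1)N^{d-1}}\cdot\frac{h-26(N-1)k(b+2)/K}{3(1+1/t)(b+2)/k-2}.
\end{equation}
\end{theorem}
No linearity or limit on the upload is assumed. For comparison, as $\mu\to\infty$ the bound \eqref{eq:multi} corresponds to replacing the last fraction by $a$. The rate $1-1/N$ corresponds to replacing it by $h=a+b$.

\subsection{Asymptotic Separation of One Round from Two}
Fix all parameters except $\mu$. The cost $D_\Gamma$ is nondecreasing in $\mu$, because the user can simulate an additional message by drawing its addresses and sending them to all servers. We may therefore define the asymptotic savings and their ratio,
\begin{equation}
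S_\Gamma=\frac{Nh}{N-1}-\lim_{\mu\to\infty}D_\Gamma,\qquad \rho=\frac{S_1}{S_2}.
\end{equation}

\begin{theorem}\label{th:sep}
For plain or coded lookup, $S_2=b/((N-1)N^{d-1})$, and
\begin{equation}\label{eq:sep}
0\leq\lim_{\mu\to\infty}\frac{C_1-(1-1/N)}{C_2-(1-1/N)}\leq\rho\leq\frac{26(N-1)(b+2)^2}{bK}.
\end{equation}
In particular:
\begin{enumerate}
\item For every $N\geq2$, plain lookup with $b=N-1$ has $\rho\leq26(N+1)^2/d$.
\item Coded lookup has $S_2=K^{-4}$ and $S_1\leq234K^{-5}$.
\end{enumerate}
\end{theorem}
For example, with $N=2$, $b=1$ and $d=256$, the asymptotic capacities of plain lookup with one and with two rounds are different. For coded lookup the two savings are separated by a power, since $S_1\leq234\,S_2^{5/4}$.

The theorem also shows that the single-round scheme sought in \cite[Sec.~IV]{OLRK} does not exist in general. Indeed, take $q=2^h$ and pad the record with independent bits to a whole number of $\mathbb F_q$ symbols. The messages become $\mathbb F_q$-valued functions of independent uniform symbols, as required there. The padding cannot reduce the download, since the user could supply it.

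\subsection{When Interaction Matters for Two Servers}
\begin{theorem}\label{th:thr}
For plain lookup with $N=2$, every sufficiently large $d=2^a$, and every $b\geq1$,
\begin{equation}
\min\left\{\frac12,\frac{d}{3000\,b}\right\}\leq1-\rho\leq\min\left\{1,\frac{d+2}{b}\right\}.
\end{equation}
Consequently, $\lim_{\mu\to\infty}(D_1-D_2)=\Theta(2^{-d}\min\{b,d\})$.
\end{theorem}
Thus, as $d\to\infty$, we have $\rho\to1$ if and only if $b/d\to\infty$. If instead $b/d\to0$, then $\rho\to0$ by \eqref{eq:sep}. The constants have not been optimized.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{th:multi}}
For a function $Z$ of the messages, define
\begin{equation}
G(Z)=\sum_{n=1}^N\sum_{\gamma=1}^{\Gamma}H(A_{n,\gamma}\mid T_{n,\gamma},Z).
\end{equation}
By \eqref{eq:private}, this does not depend on the desired index. The prefix condition gives $D\geq G(\emptyset)$.

Suppose that $W_\theta$ is desired, and put $Z'=(Z,W_\theta)$. Since $F$ and the answers of earlier rounds determine $T_{n,\gamma}$, the chain rule and \eqref{eq:correct} give
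\begin{equation}
G(Z)\geq H(\mathbf A\mid F,Z)\geq H(W_\theta\mid Z)+H(\mathbf A\mid F,Z')-o(L).
\end{equation}
For every server $n$,
\begin{align}
H(\mathbf A\mid F,Z')&=I(W_{[\mu]};\mathbf A,F\mid Z')\geq I(W_{[\mu]};T_n\mid Z')\nonumber\\
&\geq\sum_\gamma I(W_{[\mu]};A_{n,\gamma}\mid T_{n,\gamma},Z')=\sum_\gamma H(A_{n,\gamma}\mid T_{n,\gamma},Z').
\end{align}
Averaging over $n$ yields
\begin{equation}\label{eq:rec}
G(Z)\geq H(W_\theta\mid Z)+\frac1N\,G(Z,W_\theta)-o(L).
\end{equation}
Apply \eqref{eq:rec} with $Z=W_{[\theta-1]}$ for $\theta=1,\dots,\mu$, and divide by $L$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:two}}
The symbols $w_1,\dots,w_d$ are independent and determine all fields. Hence $H(w_j\mid w_{[j-1]})$ equals $a+b$ for $j\leq d$ and equals $a$ for $j>d$. Theorem \ref{th:multi} now gives the lower bound.

For achievability we use the result of \cite{SJPIR}: one of $\mu$ independent uniform messages can be retrieved privately in one round, without error, at a download of $\sum_{j=0}^{\mu-1}N^{-j}$ bits per message bit, if the message length is a multiple of $N^\mu$. In the first round the user retrieves $P_\theta$ from $P_1,\dots,P_\mu$ in this way. This costs the first term of \eqref{eq:two}. The second round treats each record separately, with fresh randomness.

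For plain lookup, the user now knows the index $j^*$ of the desired field, and applies the code of \cite{TSC}. Split each field $x_j$ into equal pieces $x_j[1],\dots,x_j[N-1]$, and set $x_j[0]=0$. The user draws $c$ uniformly from $\mathbb Z_N^d$ and sends $q=c+ne_{j^*}$ to server $n$. The server returns $\sum_jx_j[q_j]$, except that it sends nothing if $q=0$, when the sum is known to vanish. The terms with $j\neq j^*$ are the same at all servers, while $q_{j^*}$ runs through $\mathbb Z_N$. Subtracting the sum with $q_{j^*}=0$ from the others recovers every piece of $x_{j^*}$. The expected download per record is
\begin{equation}
N(1-N^{-d})\frac{b}{N-1}=b\sum_{j=0}^{d-1}N^{-j}.
\end{equation}

For coded lookup, the user knows a vector $v$ such that the desired value is $v\cdot x$. The two servers receive $c$ and $c+v$, with $c$ uniform in $\mathbb F_2^d$. A server that receives $q\neq0$ returns $q\cdot x$, and a server that receives $0$ sends nothing. The sum of the two bits is $v\cdot x$, and the expected download is $2(1-2^{-d})$, as required.

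In both cases, each server's second query is uniform given $\theta$, the messages and the entire first round. Therefore \eqref{eq:private} holds. \hfill$\blacksquare$

\subsection{An Entropy Inequality for Lookup Sources}
Fix $k$ with $2\leq k\leq b+2$, and put
\begin{equation}
\alpha=\frac{b+2}{k}\geq1,\qquad\beta=\frac{20k^2}{K}.
\end{equation}
In both families, \emph{the vectors of any $3k$ or fewer distinct addresses are linearly independent.} This is clear for plain lookup. For coded lookup we have $3k\leq9$. Suppose that the vectors of a nonempty set $\mathcal P$ of at most nine addresses sum to zero. The last coordinate shows that $|\mathcal P|$ is even, so $\mathcal P$ has between one and eight nonzero elements. The sums $\sum_{p\in\mathcal P}p^j$ vanish for $j=1,3,5,7$, and by squaring for all $j\in[8]$. This contradicts the nonsingularity of a Vandermonde matrix.

Call an entry of a sequence a \emph{repeat} if it equals an earlier entry.

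\begin{lemma}\label{lem:rep}
A random sequence of $s\leq3k$ addresses whose expected number of repeats is $r$ has entropy at most $sa-2r+\beta$.
\end{lemma}
\begin{IEEEproof}
At position $j$, give weight $4$ to each address that has already occurred and weight $1$ to every other address. Divide the weights by $K+3(j-1)$, so that they sum to at most $1$. Their products define a subprobability distribution on sequences. By Gibbs' inequality, the entropy is at most
\begin{equation*}
\sum_{j=1}^s\log\bigl(K+3(j-1)\bigr)-2r\leq sa+\frac{3s^2\log e}{2K}-2r\leq sa+\beta-2r.
\end{equation*}
\end{IEEEproof}

Now let $Z=W_{[d]}$, which is uniformly distributed and determines all fields of all records. Let $\theta_1,\dots,\theta_k>d$ be distinct. Write $U_i=W_{\theta_i}$, $U_{-i}=(U_j)_{j\neq i}$ and $P=(P_{\theta_1},\dots,P_{\theta_k})$. The next lemma concerns a variable $B$ that helps to recover each $U_i$ from the other $k-1$ messages. Unless such a variable carries much information about the fields, it must carry much information about the addresses.

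\begin{lemma}\label{lem:key}
For every discrete random variable $B$ jointly distributed with the messages,
\begin{equation}\label{eq:key}
3\alpha\,I(B;P\mid Z)+I(B;Z)\geq3hL-\frac3k\sum_{i=1}^kH(U_i\mid B,U_{-i})-\alpha\beta L.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $J=I(B;P\mid Z)$ and $\eta_i=H(U_i\mid B,U_{-i})$. Given $(B,Z)$, draw $P^{(1)},P^{(2)},P^{(3)}$ independently from the conditional law of $P$. For $j\in[3]$, form messages $U_1^{(j)},\dots,U_k^{(j)}$ from the addresses $P^{(j)}$ and the fields in $Z$. Each of the three copies has the same joint law with $(B,Z)$ as $(U_1,\dots,U_k)$.

Let $V$ consist of all $3k$ copied messages, in a fixed order. Let $V_{-i}$ be obtained by deleting the three messages with subscript $i$. In each record, $V$ lists $3k$ addresses. Let $r$ be the expected number of repeats in this list, summed over the $L$ records. Define $r_i$ in the same way for $V_{-i}$.

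We first compare these counts. Link each repeat to the first occurrence of its address in the same record. A link involves at most two subscripts. If both ends survive the deletion of subscript $i$, then the later end is still a repeat. Hence
\begin{equation}\label{eq:ri}
\sum_{i=1}^kr_i\geq(k-2)r.
\end{equation}

Given a realization of $V$, the distinct addresses in a record impose linearly independent equations on its fields. Each equation divides the number of possible values of $Z$ by $2^b$. Since $Z$ is uniform, $H(Z\mid V)\leq H(Z)-b(3kL-r)$. Therefore
\begin{equation}\label{eq:a}
I(Z;V\mid B)\geq H(Z\mid B)-H(Z\mid V)\geq b(3kL-r)-I(B;Z).
\end{equation}
Given $Z$, the messages in $V$ and their addresses determine each other. Also $H(P\mid Z)=kaL$. Conditional independence of the copies gives
\begin{equation}\label{eq:b}
H(V\mid B,Z)=3H(P\mid B,Z)=3kaL-3J.
\end{equation}
To bound $H(V_{-i})$, apply Lemma \ref{lem:rep} to the addresses in each record, and add $b$ bits for each distinct address. The chain rule then gives
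\begin{equation}\label{eq:c}
H(V\mid B)\leq H(V_{-i})+3\eta_i\leq3(k-1)hL-(b+2)r_i+\beta L+3\eta_i.
\end{equation}
Substitute \eqref{eq:a}--\eqref{eq:c} into $I(Z;V\mid B)=H(V\mid B)-H(V\mid B,Z)$ to obtain
\begin{equation}
3J+\beta L+I(B;Z)\geq3hL-3\eta_i+(b+2)r_i-br.
\end{equation}
Averaging over $i$ and using \eqref{eq:ri},
\begin{equation}\label{eq:d}
3J+\beta L+I(B;Z)\geq3hL-\frac3k\sum_i\eta_i-2(\alpha-1)r.
\end{equation}
Finally, the addresses in $V$ have entropy at least $3kaL-3J$ by \eqref{eq:b}, and at most $3kaL-2r+\beta L$ by Lemma \ref{lem:rep}. Thus $2r\leq3J+\beta L$. Since $\alpha\geq1$, inserting this into \eqref{eq:d} proves \eqref{eq:key}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:one}}
The last fraction in \eqref{eq:one} is at most $h$, so the right side is at most $Nh/(N-1)$. We may therefore assume that $D\leq NhL/(N-1)$.

{\it Step 1: Symmetry.} Let the user permute the roles of the servers uniformly at random, and include in each query the role to be played. This preserves privacy, correctness and the download. For each $\theta$, the queries $Q_1,\dots,Q_N$ are now exchangeable and jointly independent of the messages. Their common marginal law does not depend on $\theta$, and all servers use the same answer function. Put
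\begin{equation}
g(Y)=H(A_1\mid Q_1,Y)=G(Y)/N,\qquad g_0=g(\emptyset),\qquad u=g(Z),
\end{equation}
where $Y$ is any function of the messages and $Z=W_{[d]}$. By assumption,
\begin{equation}\label{eq:g0}
g_0\leq D/N\leq hL/(N-1).
\end{equation}
Applying \eqref{eq:rec} to $W_1,\dots,W_d$ gives
\begin{equation}\label{eq:tail}
D\geq hL\sum_{j=0}^{d-1}N^{-j}+\frac{u}{N^{d-1}}-o(L).
\end{equation}
It remains to bound $u$ from below.

{\it Step 2: One answer and the desired message nearly determine another answer.} Fix $\theta>d$. Let $\ell(p)$ be the position of the last nonzero coordinate of $v_p$. Given $p_\theta=p$, the variables $v_p\cdot x$ and $x_1,\dots,x_{j-1}$ determine $x_j$ if $\ell(p)=j$. Otherwise they are jointly independent of $x_j$. Thus, for $j\in[d]$,
\begin{equation}
H(w_j\mid w_\theta,w_{[j-1]})=h-b\Pr\{\ell(p_\theta)=j\}.
\end{equation}
Start \eqref{eq:rec} from the side information $W_\theta$ and apply it to $W_1,\dots,W_d$. This gives
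\begin{equation}
g(W_\theta)\geq\frac{hL(1-N^{-d})}{N-1}-bL\,\mathbb E\bigl[N^{-\ell(p_\theta)}\bigr]-o(L).
\end{equation}
The expectation is at most $1/K$ in both families, because $\ell(p_\theta)$ is uniform on $[K]$ for plain lookup and equals $d$ for coded lookup. Both families also have $d\geq2a$, so $hN^{-d}\leq(a+b)/K^2\leq(b+1)/K$. With $\nu=(2b+1)/K$, we obtain
\begin{equation}\label{eq:gw}
g(W_\theta)\geq\frac{hL}{N-1}-\nu L-o(L).
\end{equation}
When $W_\theta$ is desired, \eqref{eq:correct}, \eqref{eq:g0} and \eqref{eq:gw} imply
\begin{align}
H(A_2\mid A_1,W_\theta,Q_1,Q_2)&\leq H(A_{[N]}\mid W_\theta,Q_{[N]})-g(W_\theta)\nonumber\\
&\leq Ng_0-hL-g(W_\theta)+o(L)\leq\nu L+o(L).\label{eq:align}
\end{align}
The same holds with the two servers exchanged. Since the other $N-2$ answers complete the decoding, we also have
\begin{equation}\label{eq:dec}
H(W_\theta\mid A_1,A_2,Q_1,Q_2)\leq(N-2)g_0+o(L).
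\end{equation}
In \eqref{eq:align} and \eqref{eq:dec}, the queries of servers whose answers do not appear in a term may be added to or removed from its conditioning, because the queries are jointly independent of the messages.

{\it Step 3: A chain of queries.} Let $Q^0$ have the common query law, independently of the messages, and let $A^0$ be its answer. Form $t$ disjoint groups of $k$ indices larger than $d$. The address strings of these groups are independent given $(Q^0,Z)$. Their conditional mutual informations with $A^0$ therefore sum to at most $H(A^0\mid Q^0,Z)=u$. Choose a group $\theta_1,\dots,\theta_k$ whose term is at most $u/t$, and define $U_i$ and $P$ from it as before. Then
\begin{equation}\label{eq:group}
H(A^0\mid Q^0,Z,P)\geq(1-1/t)u.
\end{equation}

For $i=1,\dots,k$, draw $Q^i$ from the conditional law of $Q_2^{[\theta_i]}$ given $Q_1^{[\theta_i]}=Q^{i-1}$. All marginals agree by Step 1, so
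\begin{equation}
(Q^{i-1},Q^i)\sim(Q_1^{[\theta_i]},Q_2^{[\theta_i]}).
\end{equation}
The whole chain $\mathbf Q=(Q^0,\dots,Q^k)$ is independent of the messages. This is the property that fails with two rounds. Let $A^i$ be the answer to $Q^i$, and define
\begin{equation}
B=(\mathbf Q,A^0,A^k).
\end{equation}
Apply \eqref{eq:align} to the $i-1$ steps from $A^0$ to $A^{i-1}$, and to the $k-i$ steps from $A^k$ back to $A^i$. These steps use only messages in $U_{-i}$. Together with \eqref{eq:dec}, this gives
\begin{align}
H(U_i\mid B,U_{-i})&\leq H(A^{i-1},A^i\mid B,U_{-i})+H(U_i\mid\mathbf Q,A^{i-1},A^i)\nonumber\\
&\leq(k-1)\nu L+(N-2)g_0+o(L).\label{eq:eta}
\end{align}

{\it Step 4: Applying Lemma \ref{lem:key}.} Put $y=H(A^0,A^k\mid\mathbf Q,Z)$, so that $y\leq2u$. The independence of $\mathbf Q$ from the messages, together with \eqref{eq:group}, gives
\begin{equation}
I(B;Z)\leq2g_0-y,\qquad I(B;P\mid Z)\leq y-(1-1/t)u.
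\end{equation}
Hence the left side of \eqref{eq:key} is at most
\begin{equation}
2g_0+(3\alpha-1)y-3\alpha(1-1/t)u\leq2g_0+\bigl(3\alpha(1+1/t)-2\bigr)u.
\end{equation}
On the right side use \eqref{eq:eta}, and note that $3(k-1)\nu+\alpha\beta\leq26k(b+2)/K$. We find that
\begin{align}
\bigl(3\alpha(1+1/t)-2\bigr)u&\geq3hL-(3N-4)g_0-\frac{26k(b+2)}{K}L-o(L)\nonumber\\
&\geq\frac{hL}{N-1}-\frac{26k(b+2)}{K}L-o(L),
\end{align}
where the second line follows from \eqref{eq:g0}. Substitution into \eqref{eq:tail} proves \eqref{eq:one}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:sep}}
The value of $S_2$ follows by letting $\mu\to\infty$ in \eqref{eq:two}. In the same limit $t\to\infty$. Since
\begin{equation*}
\frac{Nh}{N-1}=h\sum_{j=0}^{d-1}N^{-j}+\frac{h}{(N-1)N^{d-1}},
\end{equation*}
Theorem \ref{th:one} gives, for every $k$ with $2\leq k\leq b+2$,
\begin{equation}\label{eq:tau}
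\rho\leq\frac{h-\tau_k}{b},\qquad\text{where}\quad\tau_k=\frac{h-26(N-1)k(b+2)/K}{3(b+2)/k-2}.
\end{equation}
The choice $k=b+2$ yields the last inequality of \eqref{eq:sep}. Next,
\begin{equation*}
C_\Gamma-\left(1-\frac1N\right)=\frac{N-1}{ND_\Gamma}\left(\frac{Nh}{N-1}-D_\Gamma\right).
\end{equation*}
The limit in \eqref{eq:sep} is therefore $\rho\lim_{\mu\to\infty}D_2/D_1$, which lies in $[0,\rho]$ by \eqref{eq:base}. For the first special case, substitute $b=N-1$ and $K=d$. For the second, substitute $N=2$, $b=1$ and $2^{d-1}=K^4$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:thr}}
For the lower bound, let $k_0=\lfloor d/156\rfloor$, which is at least $2$ for large $d$. Take $k=\min\{b+2,k_0\}$ in \eqref{eq:tau}. Then
\begin{equation}
26k(b+2)/K\leq(b+2)/6\leq b/2.
\end{equation}
If $k=b+2$, this gives $\rho\leq1/2$. Otherwise $k=k_0$, and
\begin{equation}
\tau_k\geq\frac{b/2}{3(b+2)/k_0}\geq\frac{k_0}{18}.
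\end{equation}
Hence $b(1-\rho)\geq\tau_k-a\geq k_0/18-\log d$. This is at least $d/3000$ for all sufficiently large $d$, regardless of $b$.

For the upper bound, we give a single-round scheme. The addresses are retrieved as in the proof of Theorem \ref{th:two}. In the same round, the values are retrieved by the subset scheme of \cite{CGKS}, with compressed answers. The user sends a uniformly random subset of $[\mu]$ to one server, and the same subset with the membership of $\theta$ reversed to the other. For each record, each server adds the values of the messages in its subset. The two sums differ by the desired value. Each subset is uniform, so the scheme is private.

In a given record, a server's sum has the form $c\cdot x$. The vector $c$ is uniform in $\mathbb F_2^d$ given the messages, because the subset meets $[d]$ in a uniformly random set that is independent of the rest of the subset. The sum therefore has the law $\lambda$ that mixes the point mass at $0$, with weight $2^{-d}$, and the uniform law on $\mathbb F_2^b$. Its entropy satisfies
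\begin{equation}
H(\lambda)\leq(1-2^{-d})b+H_2(2^{-d})\leq(1-2^{-d})b+(d+2)2^{-d}.
\end{equation}
Each server encodes its $L$ sums with a Shannon code for the product law $\lambda^L$. The expected length is at most $LH(\lambda)+1$. This uses only the marginal law of each sum, so dependence between the sums does not matter. Comparison with \eqref{eq:two} gives $D_1-D_2\leq(d+2)2^{1-d}$. Dividing by $S_2=b\,2^{1-d}$ yields $1-\rho\leq(d+2)/b$, and $1-\rho\leq1$ follows from \eqref{eq:base}. The final assertion follows from $\lim_{\mu\to\infty}(D_1-D_2)=(1-\rho)S_2$. \hfill$\blacksquare$

\section{Conclusion}
For dependent messages, the capacity of private retrieval can depend on the number of rounds. On lookup sources, the converse of Chen, Wang and Jafar is the exact capacity with two or more rounds. With many messages and suitable parameters, a single round obtains only a vanishing fraction of the resulting gain over $1-1/N$. We leave open whether interaction helps when every message has one bit per record, as in private search itself, and whether three rounds can ever do better than two.

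\end{document}
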